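\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\main}{\mathrm{main}}
\newcommand{\es}{\epsilon_{\mathrm s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Auxiliary Learning at Every Stable Learning Rate:\\ Stationary Error and a Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a network on auxiliary tasks can lower its error on a main task. Milanesio, Ingrosso and Osella described this effect in a teacher-student model by a Lyapunov equation, derived to first order in the learning rate for Gaussian inputs and a frozen second layer. We prove that online stochastic gradient descent near the teacher obeys a corrected equation of the same size at every learning rate below a sharp threshold, to leading order in the product of learning rate and noise variance. The proof covers any number of tasks, non-smooth activations, correlated non-Gaussian inputs and, when the minimum is non-degenerate, a trained second layer. We then determine the largest possible benefit of $L$ auxiliary tasks. If none has a better signal-to-noise ratio than the main task, the stationary main error is at least $\mu\sigma^2G/(1+\sqrt{1+L}-\mu G)$, where $\mu$ is the learning rate, $\sigma^2$ the noise variance and $G$ the mean squared gradient of the main output. One network attains this bound at all stable learning rates. Finally, we prove the observed bound $\beta^*<1/2$ on the optimal weight in the first-order theory without a commutativity assumption, and show that it is best possible for every nonlinear activation.
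\end{abstract}

\section{Introduction}

A network trained on several related targets often predicts one of them better than a network trained on that target alone \citep{caruana}. Two practical questions follow: how much can be gained, and how should the extra targets be weighted? Few nonlinear models allow exact answers.

\citet{mio} proposed one such model. A two-layer student learns several noisy outputs of a teacher by online stochastic gradient descent (SGD). All tasks share a minimizer, so the auxiliary tasks act through the fluctuations around it. Their central result is that, to first order in the learning rate $\mu$, the stationary errors follow from a $K\times K$ Lyapunov equation, where $K$ is the number of hidden units. The derivation takes Gaussian inputs and a frozen second layer, and it assumes the size of the fluctuations. They also observed that the best auxiliary weight lies below $1/2$, and explained this when the matrices of the two tasks commute.

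We go beyond that result in three ways. Theorem~\ref{thm:sgd} gives the $K\times K$ equation that holds up to the critical learning rate, and proves it for the nonlinear SGD iterates over any polynomial number of steps. It includes trained readouts and non-Gaussian inputs, two of the three extensions that \citet{mio} leave open. Theorem~\ref{thm:beta} solves the first-order two-task problem for non-commuting matrices. Theorem~\ref{thm:sqrt} finds the smallest main error and the largest critical learning rate that $L$ auxiliary tasks can produce, over all activations, widths, readouts and task weights. Both are governed by the number $1+\sqrt{1+L}$.

The finite learning rate changes the conclusions qualitatively. In a linear network, an auxiliary task stops helping at half the single-task critical rate. In a nonlinear network, it can stabilize learning rates at which single-task training fails.

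\subsection{Previous literature}

\paragraph{Auxiliary learning.} \citet{caruana} and \citet{baxter} attribute the benefit of related tasks to a shared representation. \citet{liu} obtain optimal task weights for least squares and error bounds for linear networks, and \citet{alrashdi} give a high-dimensional analysis of multi-task estimators. These works study minimizers of an empirical loss. The closest work to ours is \citet{mio}, whose model we adopt.

\paragraph{Adaptive filters.} The stationary error of the least-mean-squares filter at finite step size is classical \citep{sayed}. From that literature we borrow the device of following weighted norms of the error while the weight matrix evolves. The operator form of the stability condition for least squares, and its positivity properties, appear in \citet{defossez} and \citet{jain}.

\paragraph{Teacher-student.} The order-parameter equations are due to \citet{biehl} and \citet{saad}. \citet{goldt} justified them for smooth activations over $O(N)$ steps in input dimension $N$. They also computed the small-noise error at finite learning rate for single-output erf and linear committee machines, and treated ReLU by simulation. \citet{straat} found the critical rate of one ReLU unit. Limit theorems for general covariances and for non-Gaussian data are given by \citet{collins} and \citet{gheissari}, respectively. Our proof does not pass through the order-parameter equations.

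\paragraph{Fluctuation-dissipation.} The first-order Lyapunov description of SGD is used by \citet{mandt}. For \emph{linearized} SGD, \citet{mulayoff} give the exact mean-square threshold and stationary covariance in the full parameter space. \citet{schmid} derive related equations under a Gaussian closure. Equation~\eqref{eq:lyap} below has the same algebraic form as that of \citet{mulayoff}. What Theorem~\ref{thm:sgd} adds is the reduction from dimension $KN$ to dimension $K$, with control of the nonlinear dynamics that is uniform in $N$.

\section{Auxiliary tasks in the teacher-student model}

\subsection{Problem setup}

The tasks are indexed by $a=0,\dots,L$, and $a=0$ is the main task. The teacher has first layer $W^*\in\R^{K\times N}$ and readouts $v_a\in\R^K$. We write the student's weights as $W=W^*+\sqrt N\,w$ and $v_a+b_a$, so that $\theta=(w,b)$ is its displacement from the teacher. For an input $x\in\R^N$, the outputs are
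\begin{equation}
y_a^*=v_a\cdot g(h^*),\qquad y_a=(v_a+b_a)\cdot g(h^*+wx),\qquad h^*=W^*x/\sqrt N,
\end{equation}
with $g$ applied entrywise. The generalization errors are $\epsilon_a(\theta)=\E_x(y_a-y_a^*)^2$, and $\epsilon_\main$ is the one with $a=0$. The training loss is
\begin{equation}
\cL=\frac12\sum_{a=0}^L\beta_a\,(y_a-y_a^*-\sigma\delta_az_a)^2 .
\end{equation}
Here $\beta_a,\delta_a>0$, and the $z_a$ are standard normal variables, independent of each other and of $x$. We set $\beta_0=\delta_0=1$, which only fixes the scales of $\mu$ and $\sigma$.

Each step uses a fresh sample. As in \citet{mio}, $W$ has learning rate $\mu$ and the readouts have learning rate $\mu/N$. In our coordinates,
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac{\mu}{N}\nabla_\theta\cL(\theta_t;x_t,z_t).
\end{equation}
We also allow a \emph{frozen} second layer, in which case $b=0$ and $\theta=w$ throughout. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm.

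\subsection{The large-input limit}

We let $N\to\infty$ with $K$, $L$, $g$, $v_a$, $\beta_a$ and $\delta_a$ fixed. The constants in the following assumptions do not depend on $N$.

\begin{description}
\item[(A1)] The matrix $\Sigma=\E[xx^T]$ satisfies $\tr\Sigma=N$ and $\Sigma\succeq I/c$. For all vectors $u$, matrices $B$ and $p\ge2$, we have $\|u\cdot x\|_p\le c_p|u|$ and $\Var(x^TBx)\le c|B|^2$.
\item[(A2)] The function $g$ is Lipschitz. Finitely many points, called kinks, divide $\R$ into open intervals on which $g'$ is Lipschitz; at a kink, $g'$ is assigned any fixed value. Moreover $|W^*|\le c\sqrt N$, and $h^*$ converges in law to a vector $h$ with $\mathbb P(|h_i-k|\le s)\le cs$ for every unit $i$, kink $k$ and $s>0$.
\item[(A3)] The teacher is a non-degenerate minimum. That is, with $D^*=\diag g'(h^*)$ and the linearized residuals $\ell_a(\theta)=v_a^TD^*wx+b_a\cdot g(h^*)$, we have $\sum_a\beta_a\E\,\ell_a(\theta)^2\ge|\theta|^2/c$ for all $\theta$ and all large $N$.
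\end{description}

The limit $h$ need not be Gaussian. The next statement, proved in Appendix~\ref{app:assumptions}, checks the assumptions for a class that contains the nonlinear networks of \citet{mio}.

\begin{proposition}\label{prop:assumptions}
Let $x=\Sigma^{1/2}\tilde x$, where $\tr\Sigma=N$ and $I/c\preceq\Sigma\preceq cI$. Let the coordinates of $\tilde x$ be independent, centered and of unit variance, with each moment uniformly bounded. Suppose that $F=W^*\Sigma^{1/2}/\sqrt N$ satisfies $FF^T\to T\succ0$ and $\max_{ij}|F_{ij}|\to0$. Let $g$ be non-affine and as in (A2), and let each hidden unit have a nonzero weight in some readout.

Then (A1)--(A3) hold for a frozen second layer, with $h\sim\mathcal N(0,T)$. They also hold for a trained second layer, unless $g$ is affine on both $(-\infty,0]$ and $[0,\infty)$.
\end{proposition}

The theory involves only $K\times K$ matrices. With $D=\diag g'(h)$, define
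\begin{equation}
X=\sum_a\beta_aDv_av_a^TD,\quad P_a=\E[Dv_av_a^TD],\quad H=\sum_a\beta_aP_a,\quad S=\sum_a\beta_a^2\delta_a^2P_a .
\end{equation}
Both $H$ and $S$ are positive definite (Appendix~\ref{app:operator}). Put $G_a=\tr P_a$ and $G=G_0$. We assume $G_a>0$, since a task with $G_a=0$ does not enter these matrices. The first-order single-task error of \citet{mio} is $\es=\mu\sigma^2G/2$.

\section{Results}

\subsection{Linear model}

The role of the learning rate is already visible for $g(h)=h$. Take standard Gaussian inputs, a frozen second layer, and one auxiliary task with $\beta_1=\beta$, $\delta_1=1$ and $|v_1|=|v_0|$. Let $\rho$ be the cosine between the readouts, $\hat\mu=\mu|v_0|^2$ and $\Delta=\beta(1-\rho^2)$. Appendix~\ref{app:solved} shows that, for every $\sigma$ and every $\mu<2/\|H\|$,
\begin{equation}\label{eq:linear}
\lim_{N\to\infty}\lim_{t\to\infty}\E\,\epsilon_\main
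=\frac{\hat\mu\sigma^2}{2-\hat\mu}\left[1-\frac{\rho^2\beta\,\big(1-\beta-\hat\mu+\hat\mu^2\Delta/2\big)}{(1+\beta-\hat\mu\Delta)\big(1-\hat\mu(1+\beta)/2+\hat\mu^2\Delta/4\big)}\right].
\end{equation}
The prefactor is the single-task error. As $\hat\mu\to0$, the bracket tends to $1-\rho^2\beta(1-\beta)/(1+\beta)$, the formula of \citet{mio}, according to which any correlated task can help. The full formula shows that, for $\rho\neq0$, some stable weight $\beta$ helps if and only if $\hat\mu<1$.

\subsection{Nonlinear activation functions}

For a general activation, define the critical learning rate by
\begin{equation}\label{eq:muc}
\frac1{\mu_c}=\max_{B=B^T\ne0}\frac{\E\tr(XBXB)}{2\tr(HB^2)} .
\end{equation}
For $\mu<\mu_c$, the equation
\begin{equation}\label{eq:lyap}
\boxed{HC+CH-\mu\,\E[XCX]=\mu\sigma^2S}
\end{equation}
has a unique symmetric solution $C$, which is positive definite. We call $\bar\epsilon_a=\tr(P_aC)$ the stationary errors. The following theorem, proved in Appendix~\ref{app:sgd}, justifies the name.

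\begin{theorem}\label{thm:sgd}
Assume (A1)--(A3), with the second layer frozen or trained, and write $\nu=\mu\sigma^2$.

(i) Fix $\bar\mu<\mu_c$ and $\gamma\in(0,1)$. There is a constant $c$ with the following property. Fix any $\mu\in(0,\bar\mu]$ and $\sigma>0$ with $\nu\le1/c$, fix any $A>0$, and start from $|\theta_0|\le1/c$. Then, with probability tending to one as $N\to\infty$,
\begin{equation}\label{eq:main}
|\epsilon_a(\theta_t)-\bar\epsilon_a|\le c\,\nu^{1+\gamma/2}+c\,(|\theta_0|^2+\nu)\,e^{-\mu t/(cN)}
\quad\text{for all $a$ and all $t\le N^A$.}
\end{equation}

(ii) For all but finitely many $\mu>\mu_c$, there is a radius $r_*>0$, independent of $\sigma$ and $N$, with the following property. For each $\sigma>0$ there is $\tau<\infty$ such that, from any starting point and with probability tending to one, $|\theta_t|>r_*$ for some $t\le\tau N$.
\end{theorem}

The errors $\bar\epsilon_a$ are of order $\nu$, so after the transient the relative error in \eqref{eq:main} is $O(\nu^{\gamma/2})$. Letting $\mu\to0$ at fixed $\sigma$ makes the term $\mu\E[XCX]$ negligible and proves the equation of \citet{mio}. Letting $\sigma\to0$ covers every learning rate below $\mu_c$. Equation~\eqref{eq:lyap} is the same for frozen and trained readouts, and it depends on the inputs only through the law of $h$.

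Appendix~\ref{app:solved} solves two examples with $h\sim\mathcal N(0,I_K)$ and a frozen second layer. For the single-task ReLU committee machine, with $v_0=(1,\dots,1)$,
\begin{equation}\label{eq:relu}
\bar\epsilon_\main=\frac{\mu\sigma^2K(4-\mu)}{16-4(K+2)\mu+\big(K+\frac2{K+1}\big)\mu^2},
\end{equation}
and $\mu_c$ is the smaller root of the denominator. For $K=1$ this gives $\mu_c=2$, in agreement with \citet{straat}.

For the second example, take $g(h)=|h|$, all $\delta_a=1$, and orthogonal readouts with entries $\pm K^{-1/2}$. These exist whenever $K\ge L+1$ is a power of two, and we call the result the \emph{Hadamard network}. It has $G_a=1$ for all $a$. Define
\begin{equation}
\kappa(s)=1+\sqrt{1+s}.
\end{equation}
With the weights $\beta_1=\dots=\beta_L=1/\kappa(L)$,
\begin{equation}\label{eq:hadamard}
\mu_c=\kappa(L),\qquad \bar\epsilon_\main=\frac{\mu\sigma^2}{\kappa(L)-\mu}.
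\end{equation}
These solutions suggest three general statements.

\paragraph{Observation 1.} \textit{The first-order theory underestimates the error, which diverges at the critical rate.}

\paragraph{Observation 2.} \textit{As $\mu\to0$, the best weight in \eqref{eq:linear} is $\sqrt2-1$. For erf and ReLU, \citet{mio} find other values numerically, all below $1/2$.}

\paragraph{Observation 3.} \textit{Auxiliary tasks can stabilize SGD. In the Hadamard network they raise $\mu_c$ from $2$ to $\kappa(L)$, and the same number sets the error.}

\subsection{A general theory of the auxiliary gain}

\paragraph{Explaining Observation 1.} The trace of \eqref{eq:lyap} reads
\begin{equation}
\sum_a\beta_a\bar\epsilon_a=\frac{\mu\sigma^2}2\sum_a\beta_a^2\delta_a^2G_a+\frac\mu2\tr\big(C\,\E X^2\big).
\end{equation}
The first term on the right gives the relation between main and auxiliary errors found by \citet{mio}. The second is strictly positive because $\E X^2\succeq H^2$. By Lemma~\ref{lem:positive} it diverges as $\mu\uparrow\mu_c$, and each $\bar\epsilon_a$ is at least its first-order value.

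\paragraph{Explaining Observation 2.} Let $L=1$, $\beta=\beta_1$ and $\delta=\delta_1$. The first-order main error is $\epsilon^{(1)}(\beta)=\tr(P_0C^{(1)})$, where $HC^{(1)}+C^{(1)}H=\mu\sigma^2S$. The matrices $P_0$ and $P_1$ usually have no common eigenbasis. However, the quadratic forms $B\mapsto\tr(P_aB^2)$ on symmetric matrices can always be diagonalized together. This extends the mode formula that \citet{mio} obtained in the commuting case (Appendix~\ref{app:beta}).

\begin{theorem}\label{thm:beta}
There is a random variable $r\ge0$ with finitely many values, whose law depends only on $P_0$ and $P_1$, such that
\begin{equation}\label{eq:mixture}
\frac{\epsilon^{(1)}(\beta)}{\es}=\E\,\frac{1+\delta^2\beta^2r}{1+\beta r}\qquad\text{for all }\beta,\delta>0 .
\end{equation}
If $P_0P_1=0$, this ratio equals one. Otherwise it is strictly convex in $\beta$, it is below one exactly when $\beta<\delta^{-2}$, and its unique minimizer satisfies
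\begin{equation}\label{eq:half}
\delta^2\beta^*\le\frac{\epsilon^{(1)}(\beta^*)}{2\es}<\frac12 .
\end{equation}
For $\delta=1$, $h\sim\mathcal N(0,I_K)$ and any non-affine $g$, the supremum of $\beta^*$ over $K$ and readouts of equal norm is $1/2$.
\end{theorem}

In particular, the stronger bound $\beta^*\le\sqrt2-1$, which holds for all erf networks sampled by \citet{mio}, fails for some erf networks.

\paragraph{Explaining Observation 3.} Let $s_a=G_a/(\delta_a^2G)$ be the signal-to-noise ratio of task $a$ relative to the main task. For standard Gaussian $h$, equal readout norms and equal noise, $s_a=1$. Appendix~\ref{app:sqrt} shows that the Hadamard network is extremal.

\begin{theorem}[Square-root law]\label{thm:sqrt}
For every activation, width, law of $h$, and choice of readouts and task weights, the following hold.

(i) The critical rate satisfies $\mu_cG\le1+\sqrt{1+L}$.

(ii) If $s_a\le1$ for all $a$, then for every $\mu<\mu_c$,
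\begin{equation}\label{eq:sqrt}
\boxed{\bar\epsilon_\main\ge\frac{\mu\sigma^2G}{1+\sqrt{1+L}-\mu G}}
\end{equation}

(iii) For arbitrary $s_a$ and every $\mu<\mu_c$, we have $\bar\epsilon_\main\ge\mu\sigma^2G/\kappa(s)$, where $s=s_1+\dots+s_L$.

\noindent The Hadamard network gives equality in (i), and in (ii) at every $\mu<\mu_c$. For any activation, parallel readouts with $\beta_a\delta_a^2=1/\kappa(s)$ for $a\ge1$ give equality in (iii) to first order in $\mu$.
\end{theorem}

At small learning rates, one auxiliary task of the same quality as the main task therefore removes at most a fraction $3-2\sqrt2\approx17\%$ of the error, whatever the activation. With many such tasks, the error at a fixed learning rate falls no faster than $L^{-1/2}$.

\section{Discussion and Future Work}

Near a non-degenerate teacher, a single $K\times K$ equation describes auxiliary learning throughout the stable range of learning rates. It captures two effects of the extra tasks. They average out label noise, which the first-order theory also sees. They also shift the stability threshold, which it does not see. Theorem~\ref{thm:sqrt} gives the exact limit of the two effects combined.

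The results have three main limitations. First, Theorem~\ref{thm:sgd} is local: it applies once SGD enters a fixed neighborhood of the teacher, and it does not say which random initializations get there. Second, the nonlinear errors are determined only to leading order in $\mu\sigma^2$. Third, (A3) excludes flat directions, such as the rescaling symmetry of ReLU networks with trained readouts. We also do not treat students whose width differs from the teacher's.

The restriction of Theorem~\ref{thm:beta} to first order in $\mu$ is necessary. Appendix~\ref{app:solved} gives an example at finite $\mu$ whose best weight exceeds $1/2$.

\begin{thebibliography}{99}\small
\bibitem[Alrashdi et~al.(2026)]{alrashdi} A.~M. Alrashdi, O.~Dhifallah and H.~Sifaou. Asymptotic behavior of multi-task learning: implicit regularization and double descent effects. arXiv:2603.05060, 2026.
\bibitem[Baxter(2000)]{baxter} J.~Baxter. A model of inductive bias learning. \emph{J. Artif. Intell. Res.} 12, 2000.
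\bibitem[Biehl and Schwarze(1995)]{biehl} M.~Biehl and H.~Schwarze. Learning by on-line gradient descent. \emph{J. Phys. A} 28, 1995.
\bibitem[Burkholder(1973)]{burkholder} D.~L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.} 1, 1973.
\bibitem[Caruana(1997)]{caruana} R.~Caruana. Multitask learning. \emph{Machine Learning} 28, 1997.
\bibitem[Collins-Woodfin et~al.(2023)]{collins} E.~Collins-Woodfin, C.~Paquette, E.~Paquette and I.~Seroussi. Hitting the high-dimensional notes: an ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.
\bibitem[D\'efossez and Bach(2015)]{defossez} A.~D\'efossez and F.~Bach. Averaged least-mean-squares: bias-variance trade-offs and optimal sampling distributions. \emph{AISTATS}, 2015.
\bibitem[Gheissari and Jagannath(2025)]{gheissari} R.~Gheissari and A.~Jagannath. Universality of high-dimensional scaling limits of stochastic gradient descent. arXiv:2512.13634, 2025.
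\bibitem[Goldt et~al.(2019)]{goldt} S.~Goldt, M.~S. Advani, A.~M. Saxe, F.~Krzakala and L.~Zdeborov\'a. Dynamics of stochastic gradient descent for two-layer neural networks in the teacher-student setup. \emph{NeurIPS}, 2019. arXiv:1906.08632.
\bibitem[Jain et~al.(2018)]{jain} P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. \emph{J. Mach. Learn. Res.} 18, 2018.
\bibitem[Liu et~al.(2026)]{liu} M.~Liu, C.~Jung, R.~Li, X.~Feng and H.~Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.
\bibitem[Mandt et~al.(2017)]{mandt} S.~Mandt, M.~D. Hoffman and D.~M. Blei. Stochastic gradient descent as approximate Bayesian inference. \emph{J. Mach. Learn. Res.} 18, 2017.
\bibitem[Milanesio et~al.(2026)]{mio} F.~Milanesio, A.~Ingrosso and M.~Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.
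\bibitem[Mulayoff and Michaeli(2024)]{mulayoff} R.~Mulayoff and T.~Michaeli. Exact mean square linear stability analysis for SGD. \emph{COLT}, 2024. arXiv:2306.07850.
\bibitem[Saad and Solla(1995)]{saad} D.~Saad and S.~A. Solla. On-line learning in soft committee machines. \emph{Phys. Rev. E} 52, 1995.
\bibitem[Sayed(2008)]{sayed} A.~H. Sayed. \emph{Adaptive Filters}. Wiley, 2008.
\bibitem[Schmid and Murray(2026)]{schmid} C.~Schmid and J.~M. Murray. Stochastic learning flow: moment equations for stochastic gradient descent at finite step size. arXiv:2611.00473, 2026.
\bibitem[Straat and Biehl(2019)]{straat} M.~Straat and M.~Biehl. On-line learning dynamics of ReLU neural networks using statistical physics techniques. arXiv:1903.07378, 2019.
\end{thebibliography}

\appendix
\section*{Appendix}

Symbols introduced within an appendix are local to it, except for the operators $\cA$, $\cQ$ and $\cT$.

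\section{The finite-rate Lyapunov operator}\label{app:operator}

Let $X^*$ be defined like $X$, with $D^*$ in place of $D$. By (A2), the bounded matrix $D^*$ converges in law to $D$, so its moments converge. Apply (A3) with $b=0$ and with $w$ having $u$ as its $j$th column and zeros elsewhere. Averaging over $j$ gives $\E[u^TX^*u\,|x|^2/N]\ge|u|^2/c$. By (A1), $|x|^2/N\to1$ in $L^2$. Hence $H\succ0$, and $S\succeq\min_a(\beta_a\delta_a^2)H\succ0$.

On symmetric matrices with the trace inner product, define the self-adjoint operators
\[
\cA B=HB+BH,\qquad \cQ B=\E[XBX],\qquad \cT=\cA-\mu\cQ .
\]
Equation~\eqref{eq:lyap} is $\cT C=\nu S$. We call a linear map \emph{positive} if it preserves positive semidefiniteness. Both $\cQ$ and $\cA^{-1}B=\int_0^\infty e^{-sH}Be^{-sH}ds$ are positive.

\begin{lemma}\label{lem:positive}
If $\mu<\mu_c$, then $\cT^{-1}=\sum_{n\ge0}(\mu\cA^{-1}\cQ)^n\cA^{-1}$. In particular, for $B\succeq0$, the matrix $\cT^{-1}B$ is nondecreasing in $\mu$ and dominates $\cA^{-1}B$. If $\mu\ge\mu_c$, then $\cT Y=S$ has no solution $Y\succeq0$. Consequently $|\cT^{-1}S|\to\infty$ as $\mu\uparrow\mu_c$.
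\end{lemma}

\begin{proof}
Since $\tr(XBXB)\ge0$, Equation~\eqref{eq:muc} says that $\mathcal R=\mu\cA^{-1}\cQ$ has spectral radius $\mu/\mu_c$. This gives the series, whose terms are positive maps.

Suppose $\cT Y=S$ with $Y\succeq0$. Then $Y=\cA^{-1}S+\mathcal RY$ with $\cA^{-1}S\succ0$. Hence $Y\succ0$ and $\mathcal RY\preceq(1-\zeta)Y$ for some $\zeta\in(0,1)$. Every symmetric $B$ lies between two multiples of $Y$, so $\mathcal R^nB\to0$, and thus $\mu<\mu_c$. Finally, a finite limit point of $\cT^{-1}S$ as $\mu\uparrow\mu_c$ would be such a solution at $\mu_c$.
\end{proof}

\section{Proof of the stationary error formula}\label{app:sgd}

We prove Theorem~\ref{thm:sgd}. Put $\eta=\mu/N$. Constants $c$, $\lambda>0$ and those in $O(\cdot)$ do not depend on $N$, $t$, $\sigma$ or $\mu\in(0,\bar\mu]$. Constants $c'$ may also depend on $\mu$, $\sigma$ and a moment order $p$. The symbol $o(1)$ stands for a term bounded by a deterministic sequence that tends to zero at fixed $\mu,\sigma$, uniformly in $t$ and $|\theta|\le1$. The condition $\bar\mu<\mu_c$ is used only in Section~\ref{app:below}.

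\subsection{Expansion around the teacher}

The inputs and the activations are dependent. We first collect this dependence in a linear map of bounded Frobenius norm. For a bounded function $\varphi$ of $x$, let $E_\varphi=\E[\varphi\,xx^T]-\E[\varphi]\Sigma$. By (A1),
\[
|E_\varphi|^2=\operatorname{Cov}(\varphi,x^TE_\varphi x)\le c\|\varphi\|_\infty|E_\varphi| .
\]
Let $\cE\theta$ be the list consisting of $b$ and all vectors $E_\varphi w_i$, where $w_i$ is a row of $w$ and $\varphi$ is a product of two or four diagonal entries of $D^*$, repetitions allowed. The number of items does not depend on $N$, so $|\cE|\le c$.

Define the symmetric operator $\cH$ by $\langle\theta,\cH\theta\rangle=\sum_a\beta_a\E\,\ell_a(\theta)^2$. By (A1)--(A3), $\lambda I\preceq\cH\preceq cI$. With $\Delta_a=y_a-y_a^*$, we have $\nabla_w\cL=\xi x^T$, where
\[
\xi=\sum_a\beta_a(\Delta_a-\sigma\delta_az_a)\,n_a,\qquad n_a=\diag\big(g'(h^*+wx)\big)(v_a+b_a).
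\]

\begin{lemma}\label{lem:expand}
For $r=|\theta|\le1$ and $e=|\cE\theta|$,
\begin{align}
\E\nabla_\theta\cL&=\cH\theta+O(r^{1+\gamma})+o(1),\label{eq:e1}\\
\E[\xi x^T]&=Hw\Sigma+O(e+r^{1+\gamma})+o(1),\label{eq:e2}\\
\E[\xi\xi^T]&=\cQ(w\Sigma w^T)+\sigma^2S+O(re+r^{2+\gamma}+\sigma^2r^\gamma)+o(1),\label{eq:e3}\\
\epsilon_a(\theta)&=\tr(P_aw\Sigma w^T)+O(re+r^{2+\gamma})+o(1).\label{eq:e4}
\end{align}
\end{lemma}

\begin{proof}
The case $r=0$ follows from the convergence of the moments of $D^*$. For $r>0$, put
\[
\omega=\max_i\sup_{|s|\le|wx|}|g'(h_i^*+s)-g'(h_i^*)|,\qquad Z=1+|g(h^*)|+|wx|/r .
\]
The variable $\omega$ is bounded, and every moment of $Z$ is bounded. Also $\omega\le c|wx|$, unless some $h_i^*$ is within $|wx|$ of a kink.

The probability that some $h_i^*$ is within $s$ of a kink is at most $cs+o(1)$, uniformly in $s\in[0,1]$. To see this, apply the portmanteau theorem on an arbitrarily fine finite grid of values of $s$ and use monotonicity. Fix $\gamma'\in(\gamma,1)$. Markov's inequality with a high moment gives $\mathbb P(|wx|>r^{\gamma'})\le cr$. Therefore $\E\,\omega^{\gamma'/\gamma}\le c\,\E\omega\le cr^{\gamma'}+o(1)$. By H\"older's inequality,
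\begin{equation}\label{eq:holder}
\E[(\omega+r)Z']\le cr^\gamma+o(1)
\end{equation}
for any $Z'\ge0$ each of whose moments is bounded by a constant.

Pointwise, we have $|g(h^*+wx)-g(h^*)|\le crZ$ and
\begin{equation}\label{eq:pointwise}
|\Delta_a|+|\ell_a|\le crZ,\qquad|\Delta_a-\ell_a|\le crZ(\omega+r),\qquad|n_a-D^*v_a|\le c(\omega+r).
\end{equation}
For a unit vector $\theta'=(w',b')$,
\[
\langle\theta',\E\nabla_\theta\cL\rangle=\sum_a\beta_a\E\big[\Delta_a\,\big(n_a^Tw'x+b_a'\cdot g(h^*+wx)\big)\big].
\]
Each integrand differs from $\ell_a(\theta)\ell_a(\theta')$ by at most $cr(\omega+r)Z^2(1+|w'x|)$. Thus \eqref{eq:holder} gives \eqref{eq:e1}. With $\xi^\ell=\sum_a\beta_a\ell_aD^*v_a$, the same bounds give
\begin{align*}
\E[\xi\xi^T]&=\E[\xi^\ell\xi^{\ell\,T}]+\sigma^2S+O(r^{2+\gamma}+\sigma^2r^\gamma)+o(1),\\
\epsilon_a&=\E\,\ell_a^2+O(r^{2+\gamma})+o(1).
\end{align*}

The $w$-component of $\cH\theta$ is $\E[\xi^\ell x^T]$. Setting $b=0$ changes it by $O(|b|)$, and changes $\E[\xi^\ell\xi^{\ell\,T}]$ and $\E\,\ell_a^2$ by $O(r|b|)$, where $|b|\le e$. For $b=0$ we have $\xi^\ell=X^*wx$ and $\ell_a=v_a^TD^*wx$. The three expectations are then built from finitely many terms $\E[\varphi xx^T]w_i$ or $w_j^T\E[\varphi xx^T]w_i$, with $\varphi$ as in the definition of $\cE$. Replacing $\E[\varphi xx^T]$ by $\E[\varphi]\Sigma$ costs $O(e)$ or $O(re)$, respectively. Replacing $\E[\varphi]$ by its limit costs $o(1)$. This proves \eqref{eq:e2}--\eqref{eq:e4}.
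\end{proof}

\subsection{Decoupling of inputs and activations}

Write $r_t=|\theta_t|$, $e_t=|\cE\theta_t|$ and $C_t=w_t\Sigma w_t^T$. Let $t_*$ be the first time that $r_t>1$, and let $\E_t$ denote expectation given the first $t$ samples. For a sequence $f$, put
\[
(\cK f)_t=\eta\sum_{s<t}(1-\lambda\eta)^{t-1-s}f_s .
\]
We use the following consequence of the inequality of \citet{burkholder}: real martingale differences satisfy $\|\sum_sd_s\|_p^2\le c_p\sum_s\|d_s\|_p^2$ for $p\ge2$. We also use a union bound. If polynomially many variables have $L^p$ norm at most $c'N^{-1/2}$ for every $p$, then with probability tending to one they are all at most $N^{-1/4}$ in absolute value.

Let $m_s=(\nabla_\theta\cL-\E_s\nabla_\theta\cL)\mathbf 1_{s<t_*}$ at step $s$. By \eqref{eq:pointwise} and (A1), $\|\langle u,m_s\rangle\|_p\le c'|u|$ for deterministic $u$. Put $F_j=\cE(I-\eta\cH)^j$, so that $|F_j|\le c(1-\lambda\eta)^j$ for large $N$. Iterating \eqref{eq:sgd} with \eqref{eq:e1} gives, for $t\le t_*$,
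\[
\cE\theta_t=F_t\theta_0-\eta\sum_{s<t}F_{t-1-s}\big(m_s+O(r_s^{1+\gamma})+o(1)\big).
\]
Apply Burkholder's inequality to each coordinate of the martingale term, and sum using the triangle inequality in $L^{p/2}$. This yields
\[
\Big\|\,\Big|\eta\sum_{s<t}F_{t-1-s}m_s\Big|\,\Big\|_p^2\le c'\eta^2\sum_{j\ge0}|F_j|^2\le\frac{c'}N .
\]
Hence, with probability tending to one, for all $t\le\min(t_*,N^A)$,
\begin{equation}\label{eq:et}
e_t\le c(1-\lambda\eta)^tr_0+c\,(\cK r^{1+\gamma})_t+o(1).
\end{equation}

\subsection{Evolution of quadratic forms}

Let $B$ be a symmetric operator on $\R^{K\times N}=\R^K\otimes\R^N$, with $N\times N$ blocks $B_{ij}$. Define
\[
\bar B_{ij}=\frac{\tr(B_{ij}\Sigma)}N,\qquad U=I-\eta H\otimes\Sigma,\qquad\cM B=UBU+\eta\mu\,(\cQ\bar B)\otimes\Sigma .
\]
Since $u^T\bar Bu=\tr(B(uu^T\otimes\Sigma))/N$, the map $\cM$ is positive. Since $\tr\Sigma=N$,
\begin{equation}\label{eq:MY}
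\cM(Y\otimes I)=Y\otimes I-\eta\,(\cT Y)\otimes\Sigma+\eta^2(HYH)\otimes\Sigma^2 .
\end{equation}
One step of SGD gives
\[
\langle w_{t+1},Bw_{t+1}\rangle=\langle w_t,Bw_t\rangle-2\eta\langle Bw_t,\xi x^T\rangle+\eta^2\sum_{ij}\xi_i\xi_j\,x^TB_{ij}x .
\]
For $t<t_*$, the last two terms have conditional $L^p$ norm at most $c'\|B\|/N$, because $\xi$ has bounded moments and $\||x|^2\|_p\le c'N$. By (A1) and Cauchy--Schwarz,
\[
\big|\E_t[\xi_i\xi_j\,x^TB_{ij}x]-N\bar B_{ij}\,\E_t[\xi_i\xi_j]\big|\le c'|B_{ij}|\le c'\sqrt N\|B\| .
\]
Put $f_t=r_te_t+r_t^{2+\gamma}+\nu r_t^\gamma$. Equations \eqref{eq:e2} and \eqref{eq:e3}, with the self-adjointness of $\cQ$, now give for $t<t_*$
\begin{equation}\label{eq:step}
\E_t\langle w_{t+1},Bw_{t+1}\rangle=\langle w_t,(\cM B)w_t\rangle+\eta\nu\tr(\bar BS)+\eta\|B\|\big(O(f_t)+o(1)\big).
\end{equation}

\subsection{Below the critical rate}\label{app:below}

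Let $Y=\cT^{-1}I$. By Lemma~\ref{lem:positive}, $I/c\preceq Y\preceq cI$ and $|C|\le c\nu$, uniformly in $\mu\le\bar\mu$. After decreasing $\lambda$, Equation~\eqref{eq:MY} gives $\cM(Y\otimes I)\preceq(1-\lambda\eta)Y\otimes I$ for large $N$. Every symmetric $B$ lies between $\pm c\|B\|\,Y\otimes I$. Positivity of $\cM$ therefore implies
\begin{equation}\label{eq:contract}
\|\cM^jB\|\le c(1-\lambda\eta)^j\|B\| .
\end{equation}

Let $J(B)=\tr(B(C\otimes I))/N$ and $q_t(B)=\langle w_t,Bw_t\rangle-J(B)$. Expanding $U$ gives
\[
J(\cM B)=J(B)-\eta\tr(\bar B\,\cT C)+\eta\|B\|\,o(1).
\]
Since $\cT C=\nu S$, Equation~\eqref{eq:step} becomes $\E_tq_{t+1}(B)=q_t(\cM B)+\eta\|B\|(O(f_t)+o(1))$.

Take $B=Z\otimes\Sigma$, with $Z$ in a fixed basis of symmetric matrices, so that $q_t(B)=\tr(Z(C_t-C))$. With $B_s=\cM^{t-1-s}B$,
\[
q_t(B)=q_0(\cM^tB)+\sum_{s<t}\big(q_{s+1}(B_s)-q_s(\cM B_s)\big).
\]
By \eqref{eq:contract}, the martingale part of this sum, stopped at $t_*$, has squared $L^p$ norm at most $c'N^{-2}\sum_j(1-\lambda\eta)^{2j}\le c'/N$. Hence, with probability tending to one, for all $t\le\min(t_*,N^A)$,
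\begin{equation}\label{eq:Ct}
|C_t-C|\le c(1-\lambda\eta)^t(r_0^2+\nu)+c\,(\cK f)_t+o(1).
\end{equation}

The rest is deterministic, on the event where \eqref{eq:et} and \eqref{eq:Ct} hold. Put $k=1-\lambda\eta/4$ and $u_t=\sqrt\nu+r_0k^t$. Since $1-\lambda\eta\le k^4$, any positive sequence with $\phi_{t+1}\ge k^3\phi_t$ satisfies $\cK\phi\le c\phi$. This applies to $u_t^{1+\gamma}$, $u_t^{2+\gamma}$, $u_tk^t$ and constants.

We prove by induction that $r_t\le Mu_t$ for $t\le N^A$, where $M\ge1$ is chosen below and $Mu_0\le1$. The case $t=0$ is clear. If the bound holds before time $t$, then $t\le t_*$, and \eqref{eq:et} gives
\begin{equation}\label{eq:boot1}
e_s\le cr_0k^s+c(Mu_s)^{1+\gamma}+o(1)\qquad(s\le t).
\end{equation}
Thus $f_s\le cMu_sr_0k^s+c(Mu_s)^{2+\gamma}+o(1)$ for $s<t$, and \eqref{eq:Ct} gives
\begin{equation}\label{eq:boot2}
|C_t-C|\le ck^{2t}(r_0^2+\nu)+cMu_tr_0k^t+c(Mu_t)^{2+\gamma}+o(1).
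\end{equation}
Because $r_t^2\le c\tr C_t+e_t^2$, there is $c_1\ge1$, independent of $M$, with
\[
r_t^2\le c_1u_t^2\big(M+M^2(Mu_0)^\gamma\big)+o(1).
\]
Take $M=4c_1$, and require $r_0$ and $\nu$ to be so small that $(Mu_0)^\gamma\le1/(4c_1)$. The right side is then at most $M^2u_t^2/2+o(1)$. Since $u_t^2\ge\nu>0$, the induction closes for large $N$.

Inserting $r_t\le Mu_t$, \eqref{eq:boot1} and \eqref{eq:boot2} into \eqref{eq:e4} gives
\[
|\epsilon_a(\theta_t)-\bar\epsilon_a|\le ck^t(r_0^2+\nu)+c\nu^{1+\gamma/2}+o(1).
\]
For large $N$ the last term is below $\nu^{1+\gamma/2}$. This proves part (i).

\subsection{Above the critical rate}

The polynomial $\det(\cA-\mu\cQ)$ is nonzero at $\mu=0$, so $\cT$ is invertible for all but finitely many $\mu$. Fix such a $\mu>\mu_c$, and take $\bar\mu=\mu$ and $\gamma=1/2$. By Lemma~\ref{lem:positive}, $\cT^{-1}S$ has distance $d>0$ from the positive semidefinite cone.

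Let $\tau\ge1$, $n=\lfloor\tau N\rfloor$, and let $[\,\cdot\,]$ denote the average over $0\le t<n$. Suppose that $r_t\le r_*\le1$ for all $t\le n$. Sum \eqref{eq:step} with $B=Z\otimes I$, use \eqref{eq:MY}, and divide by $\eta n$. The stopped martingale contributes at most $c'N^{-1/2}$ in $L^p$. Outside an event of vanishing probability, we obtain
\[
\cT[C_t]-\nu S=O([f_t]+\tau^{-1})+o(1).
\]
The kernel of $\cK$ has sum at most $1/\lambda$. So \eqref{eq:et} and Young's convolution inequality give $[e_t^2]\le c/\tau+cr_*^{2\gamma}[r_t^2]+o(1)$. Also $[r_t^2]\le c|[C_t]|+[e_t^2]$. For small $r_*$, these bounds and Cauchy--Schwarz imply
\[
[f_t]\le cr_*^\gamma\big(|[C_t]|+\nu\big)+c\tau^{-1/2}+o(1).
\]
Choose $\tau\ge(r_*^\gamma\nu)^{-2}$. For large $N$,
\[
\big|[C_t]-\nu\cT^{-1}S\big|\le cr_*^\gamma\big(|[C_t]|+\nu\big).
\]
For $r_*$ small enough, independently of $\sigma$, this first gives $|[C_t]|\le c\nu$ and then $|[C_t]/\nu-\cT^{-1}S|<d$. That contradicts $[C_t]\succeq0$ and proves part (ii). \qed

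\section{Verification of the assumptions}\label{app:assumptions}

We prove Proposition~\ref{prop:assumptions}. The moment bound in (A1) follows from Burkholder's inequality. The variance bound follows by expanding a quadratic form in independent coordinates. Lyapunov's central limit theorem gives (A2).

Suppose that (A3) fails. Along a subsequence, there are then unit vectors $\theta$ with $\E\,\ell_a(\theta)^2\to0$ for all $a$. Let $m_N\to0$ be the largest column norm of $F$. Let $\mathcal I$ index the columns of $w\Sigma^{1/2}$ with norm above $\sqrt{m_N}$. There are at most $c/m_N$ of them, so the coordinates in $\mathcal I$ contribute at most $cm_N$ to $\E|h^*|^2$. The contribution of the remaining coordinates to $(h^*,wx)$ is independent of those in $\mathcal I$, and is asymptotically Gaussian by Lyapunov's theorem.

Along a further subsequence, $(h^*,wx,b)$ thus converges in law to $(h,Rh+\zeta,b)$, where $R$ and $b$ are deterministic and $\zeta$ is centered and independent of $h$. All moments are bounded, so $R$, $\zeta$ and $b$ do not all vanish, and
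\[
v_a^TD(Rh+\zeta)+b_a\cdot g(h)=0\quad\text{almost surely, for every }a.
\]
Conditioning on $h$ splits this into two identities. With $\Omega=\E[\zeta\zeta^T]$, they give
\[
\Omega Dv_a=0,\qquad\sum_{i,j}v_{ai}R_{ij}\,g'(h_i)h_j+\sum_ib_{ai}\,g(h_i)=0 .
\]
Since $T\succ0$, both hold for Lebesgue-almost every $h$. As $g'$ is not almost everywhere constant, varying $h_i$ in the first identity shows that $v_{ai}$ times the $i$th column of $\Omega$ vanishes. Hence $\Omega=0$.

The function $g'$ is bounded and nonconstant, so it has a nonzero Hermite coefficient of some degree $n\ge2$. For $i\ne j$, integrate the second identity against $\mathrm{He}_n(h_i)h_j$ under the standard Gaussian law. Only the $(i,j)$ term survives, so $v_{ai}R_{ij}=0$ for all $a$. Thus $R$ is diagonal.

The identity now separates into functions of single variables. Each function $v_{ai}R_{ii}\,sg'(s)+b_{ai}g(s)$ is therefore almost everywhere constant, and letting $s\to0$ identifies the constant as $b_{ai}g(0)$. Suppose $R_{ii}\neq0$, and choose $a$ with $v_{ai}\ne0$. Then
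\[
sg'(s)=p\,(g(s)-g(0)),\qquad p=-b_{ai}/(v_{ai}R_{ii}),
\]
so $g(s)-g(0)=c_\pm|s|^p$ on the two half-lines. A nonconstant Lipschitz function of this form has $p=1$. This is impossible in the frozen case, where $p=0$, and it is excluded by hypothesis in the trained case. Hence $R=0$. Then $b=0$ because $g$ is nonconstant, which is a contradiction. \qed

\section{Solvable models}\label{app:solved}

\paragraph{Linear model.} Here $X=H=v_0v_0^T+\beta v_1v_1^T$. Only the projection of $w$ onto the span of the readouts matters, so we work on that span. Since $\E[|x|^2xx^T]=(N+2)I$, the matrix $\Gamma_t=\E[w_tw_t^T]$ satisfies exactly
\[
\Gamma_{t+1}=\Gamma_t-\frac\mu N\Big(H\Gamma_t+\Gamma_tH-\mu\big(1+\tfrac2N\big)H\Gamma_tH-\mu\sigma^2S\Big).
\]
For $\mu<2/\|H\|$ and large $N$, each entry contracts in the eigenbasis of $H$. The iterated limit therefore solves \eqref{eq:lyap}.

Let $|\rho|<1$, $V=(v_0,v_1)$, $Z=V^TCV$ and $A=\left(\begin{smallmatrix}1&\beta\rho\\\rho&\beta\end{smallmatrix}\right)$. The equation becomes $AZ+ZA^T-\hat\mu AZA^T=\hat\mu\sigma^2AA^T$. Equivalently, $FZ+ZF^T=\hat\mu\sigma^2I$ with $F=A^{-1}-\hat\mu I/2$. The adjugate of $F$ is $F^\sharp=A/\Delta-\hat\mu I/2$. Using $FF^\sharp=(\det F)I$ and $F+F^\sharp=(\tr F)I$, we find
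\[
Z=\hat\mu\sigma^2\frac{(\det F)I+F^\sharp F^{\sharp T}}{2\tr F\det F},\qquad
Z_{11}=\hat\mu\sigma^2\frac{\Delta d+(1-\hat\mu\Delta/2)^2+\beta^2\rho^2}{2(1+\beta-\hat\mu\Delta)\,d},
\]
where $d=\det(I-\hat\mu A/2)$. Rearranging $Z_{11}$ gives \eqref{eq:linear}. For $|\rho|=1$ the equation is scalar, and the resulting error $\hat\mu\sigma^2(1+\beta^2)/[(1+\beta)(2-\hat\mu(1+\beta))]$ also agrees with \eqref{eq:linear}.

Both factors in the denominator of the bracket are positive in the stable range. For $\rho\ne0$, the task therefore helps exactly when $1-\beta-\hat\mu+\hat\mu^2\Delta/2>0$. If $\hat\mu<1$, this holds for small $\beta$. If $\hat\mu\ge1$, stability forces $\hat\mu<2$ and $\beta<2/\hat\mu$. The expression is at most $1-\hat\mu+\beta(\hat\mu^2/2-1)$, which is affine in $\beta$ and nonpositive at both $\beta=0$ and $\beta=2/\hat\mu$.

\paragraph{ReLU committee machine.} Let $K\ge2$. By permutation symmetry, $C=c_0I+c_1\mathbf 1\mathbf 1^T$. The number of active units is binomial, with moments
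\[
m_1=\frac K2,\quad m_2=\frac{K(K+1)}4,\quad m_3=\frac{K^2(K+3)}8,\quad m_4=\frac{K(K+1)(K^2+5K-2)}{16}.
\]
Pairing \eqref{eq:lyap} with $I$ and $\mathbf 1\mathbf 1^T$ gives
\[
\begin{pmatrix}2m_1-\mu m_2&2m_2-\mu m_3\\2m_2-\mu m_3&2Km_2-\mu m_4\end{pmatrix}\binom{c_0}{c_1}=\mu\sigma^2\binom{m_1}{m_2}.
\]
Solving for $\bar\epsilon_\main=c_0m_1+c_1m_2$ gives \eqref{eq:relu}, whose denominator is a constant multiple of the determinant. By Lemma~\ref{lem:positive}, the determinant is nonzero below $\mu_c$ and vanishes at $\mu_c$. For $K=1$, the scalar equation gives $\mu\sigma^2/(4-2\mu)$, again in agreement.

\paragraph{Hadamard network.} The diagonal entries of $D$ are independent uniform signs. Thus $P_a=I/K$, and orthogonality gives $\E X^2=\sum_a\beta_a^2I/K$. So \eqref{eq:lyap} is solved by
\[
C=\frac{\mu\sigma^2}{2\sum_a\beta_a/\sum_a\beta_a^2-\mu}\,I .
\]
By Lemma~\ref{lem:positive}, the pole is $\mu_c$. With $\kappa=\kappa(L)$ we have $L=\kappa(\kappa-2)$, and the weights $1/\kappa$ give \eqref{eq:hadamard}.

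Now take $L=1$ and $0<\mu<2$, and multiply $v_1$ by a small $t>0$. The same calculation gives
\[
\bar\epsilon_\main=\frac{\mu\sigma^2(1+\beta^2t^2)}{2-\mu+2\beta t^2-\mu\beta^2t^4}.
\]
Its derivative in $\beta$ is a positive multiple of $\beta-1/(2-\mu)+O(t^2)$. For small $t$ this is negative on $(0,1/2]$, so the best weight exceeds $1/2$.

\section{The optimal weight without commutativity}\label{app:beta}

We prove Theorem~\ref{thm:beta}. Let $\cA_aB=P_aB+BP_a$. The two forms $\langle B,\cA_aB\rangle=2\tr(P_aB^2)$ are nonnegative, and their sum is positive definite. Hence some basis $(E_k)$ of the symmetric matrices diagonalizes both, with diagonal values $a_k\ge0$ and $b_k\ge0$ respectively.

Write $I=\sum_kt_kE_k$ and $C^{(1)}=\sum_kc_kE_k$. Because $P_a=\cA_aI/2$, pairing the first-order equation with $E_k$ gives
\[
(a_k+\beta b_k)c_k=\frac{\mu\sigma^2}2(a_k+\delta^2\beta^2b_k)t_k .
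\]
Moreover $\epsilon^{(1)}=\frac12\sum_ka_kt_kc_k$ and $\sum_ka_kt_k^2=2G$. So \eqref{eq:mixture} holds when $r$ takes the value $b_k/a_k$ with probability $a_kt_k^2/(2G)$, over the indices with $a_k>0$.

Comparing coefficients of $\delta^2$ shows that $r=0$ almost surely exactly when
\[
\tr(P_0\cA^{-1}P_1)=\int_0^\infty\tr(P_0e^{-sH}P_1e^{-sH})\,ds=0 .
\]
The integrand is continuous and nonnegative, so this forces $\tr(P_0P_1)=0$, that is, $P_0P_1=0$. Conversely, if $P_0P_1=0$, then both matrices commute with $H$ and the integrand vanishes.

Assume now that $P_0P_1\ne0$. With $\psi=r/(1+\beta r)$, the integrand in \eqref{eq:mixture} and its derivatives are
\[
f_r(\beta)=1-\beta(1-\delta^2\beta)\psi,\qquad f_r'=\psi\,(2\delta^2\beta-f_r),\qquad f_r''=\frac{2r(r+\delta^2)}{(1+\beta r)^3}.
\]
This gives strict convexity, the range of helpful weights, and a unique minimizer $\beta^*\in(0,\delta^{-2})$. At $\beta^*$ we have $\E f_r'=0$, so
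\[
2\delta^2\beta^*=1-\beta^*(1-\delta^2\beta^*)\frac{\E\psi^2}{\E\psi}\le1-\beta^*(1-\delta^2\beta^*)\,\E\psi=\frac{\epsilon^{(1)}(\beta^*)}{\es}<1 .
\]

\paragraph{Sharpness.} For standard Gaussian $h$, we have $P_a=m^2v_av_a^T+\chi\diag(v_{ai}^2)$, with $m=\E g'(h_1)$ and $\chi=\Var g'(h_1)>0$. Take $K=n+1$ with $n$ even, $t\in(0,1)$, and the unit vectors
\[
v_0=n^{-1/2}(1,\dots,1,0),\qquad u=n^{-1/2}(1,-1,\dots,1,-1,0),\qquad v_1=tu+\sqrt{1-t^2}\,e_K .
\]
Both $P_0$ and $P_1$ preserve the line through $v_0$, the plane spanned by $u$ and $e_K$, and the orthogonal complement of these. The first-order equation splits accordingly.

On the line, the eigenvalues of $P_0$ and $P_1$ are $m^2+\chi/n$ and $\chi t^2/n$. On the complement, of dimension $n-2$, they are $\chi/n$ and $\chi t^2/n$. On the plane, $P_0$ has trace $\chi/n$. For $\delta=1$ and $\beta\le1$ we have $S\preceq H$, hence $C^{(1)}\preceq\mu\sigma^2I/2$, so the contribution of the plane vanishes as $n\to\infty$. Therefore, uniformly on $(0,1]$,
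\[
\frac{\epsilon^{(1)}(\beta)}{\es}\longrightarrow\frac{m^2+\chi f_{t^2}(\beta)}{m^2+\chi}.
\]
The limit has the unique minimizer $1/(1+\sqrt{1+t^2})$ on $[0,1]$, and $\beta^*$ converges to it. Letting $t\to0$ completes the proof. \qed

\section{Proof of the square-root law}\label{app:sqrt}

We prove Theorem~\ref{thm:sqrt}. Put $\hat\mu=\mu G$ and $m_a=\beta_aG_a/G$, so that $m_0=s_0=1$. For any symmetric $\Phi$, dropping the cross terms and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\tr(X\Phi X\Phi)=\sum_{a,b}\beta_a\beta_b\,\E\,(v_a^TD\Phi Dv_b)^2\ge\sum_a\beta_a^2\big(\tr P_a\Phi\big)^2 .
\end{equation}

\paragraph{The critical rate.} Taking $B=\Phi=I$ in \eqref{eq:muc} and \eqref{eq:jensen} gives $\mu_cG\le2\sum_am_a/\sum_am_a^2$. This choice of test matrix is also used by \citet{mulayoff}. With $\kappa=\kappa(L)$,
\[
\sum_a(\kappa m_a^2-2m_a)\ge\kappa-2-L/\kappa=0,
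\]
which proves (i).

\paragraph{Reduction to scalars.} For $\zeta>0$, let $Y=\cT^{-1}(P_0+\zeta I)$, which is positive definite by Lemma~\ref{lem:positive}. By self-adjointness, $\bar\epsilon_\main=\mu\sigma^2\lim_{\zeta\to0}\tr(YS)$. Work in an orthonormal eigenbasis of $Y$, with eigenvalues $y_i>0$. For a vector $\phi$, let $\langle\phi\rangle_a=\sum_i\phi_i(P_a)_{ii}/G_a$. This is an average with respect to a probability vector. The quantity to bound is
\begin{equation}\label{eq:E}
E:=\frac{\tr(YS)}G=\sum_a\frac{m_a^2}{s_a}\langle y\rangle_a .
\end{equation}

Put $q_{ij}=\E X_{ij}^2$, which is symmetric and nonnegative. The diagonal entries of the equation for $Y$ give
\[
\mu\sum_jq_{ij}y_j\le2H_{ii}y_i-(P_0)_{ii}.
\]
Since $2\phi_i\phi_j\le\phi_i^2y_j/y_i+\phi_j^2y_i/y_j$, it follows that
\[
\mu\sum_{ij}q_{ij}\phi_i\phi_j\le\sum_i\phi_i^2\big(2H_{ii}-(P_0)_{ii}/y_i\big).
\]
The sum on the left is $\E\tr(X\Phi X\Phi)$ for $\Phi=\diag\phi$. By \eqref{eq:jensen}, every vector $\phi$ satisfies
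\begin{equation}\label{eq:key}
\hat\mu\sum_am_a^2\langle\phi\rangle_a^2+\langle\phi^2/y\rangle_0-2\sum_am_a\langle\phi^2\rangle_a\le0 .
\end{equation}

\paragraph{The test vector.} To prove (ii), let $\kappa=\kappa(L)$ and $\vartheta=\hat\mu/\kappa$. By (i), $\vartheta<1$. Define $\phi_i>\sqrt\vartheta$ by
\[
y_i=\lambda\,\phi_i^2(\phi_i^2-\vartheta),\qquad\lambda=\frac1{2(\kappa-1)(1-\vartheta)^2},
\]
and put $z_a=\langle\phi^2\rangle_a>\vartheta$. Use $s_a\le1$ in \eqref{eq:E}, divide by $\lambda$, and add $1/\kappa$ times the left side of \eqref{eq:key}. This gives
\[
\frac E\lambda\ge\sum_a\Big[m_a^2\big(\langle\phi^4\rangle_a-\vartheta\Var_a\phi\big)-\frac{2m_az_a}\kappa\Big]+\frac1{\kappa\lambda}\Big\langle\frac1{\phi^2-\vartheta}\Big\rangle_0 .
\]
Since $|\phi_i^2-\phi_j^2|\ge2\sqrt\vartheta\,|\phi_i-\phi_j|$, we have $\Var_a(\phi^2)\ge4\vartheta\Var_a\phi$. Hence $\langle\phi^4\rangle_a-\vartheta\Var_a\phi\ge z_a^2$. Applying Jensen's inequality to the last term, we obtain
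\begin{equation}\label{eq:final}
\frac E\lambda\ge\sum_{a\ge1}\Big(m_a^2z_a^2-\frac{2m_az_a}\kappa\Big)+F(z_0),\qquad
F(z)=z^2-\frac{2z}\kappa+\frac{2(1-1/\kappa)(1-\vartheta)^2}{z-\vartheta}.
\end{equation}
The sum is at least $-L/\kappa^2=-(1-2/\kappa)$. The function $F$ is convex on $(\vartheta,\infty)$ and $F'(1)=0$, so
\[
F(z_0)\ge F(1)=1-2/\kappa+2(1-1/\kappa)(1-\vartheta).
\]
Therefore $E\ge2\lambda(1-1/\kappa)(1-\vartheta)=1/(\kappa-\hat\mu)$. Letting $\zeta\to0$ proves (ii).

For (iii), discard the first term of \eqref{eq:key}, which is nonnegative. Repeat the argument with $\vartheta=0$ and $\kappa=\kappa(s)$, keeping the factors $1/s_a$ in \eqref{eq:E}. The $a$th term of the sum in \eqref{eq:final} becomes $m_a^2z_a^2/s_a-2m_az_a/\kappa\ge-s_a/\kappa^2$. These lower bounds again add up to $-(1-2/\kappa)$, so $E\ge1/\kappa(s)$.

\paragraph{Equality.} Equation~\eqref{eq:hadamard} gives equality in (i) and (ii). For parallel readouts, $P_a=(G_a/G)P_0$. With $\kappa=\kappa(s)$ and $\beta_a\delta_a^2=1/\kappa$ for $a\ge1$, we get
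\[
H=(1+s/\kappa)P_0=(\kappa-1)P_0,\qquad S=(1+s/\kappa^2)P_0=2H/\kappa .
\]
The first-order solution is then $\mu\sigma^2I/\kappa$, and the first-order main error is $\mu\sigma^2G/\kappa(s)$. \qed

\end{document}
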